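# Reachability of Gaussian Transformer Dynamics by Straight-Line Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alcalde, Ji and Zuazua proved that the mean-field Transformer with affine feed-forward layers steers any Gaussian, in any prescribed time, to any Gaussian whose covariance has the same rank. We give a simpler proof of this theorem. The full-rank Cholesky factors of the covariances of a given rank form a convex set. One can therefore move the factor along a segment and read off the controls from one formula. The proof uses no spectral decomposition, transition matrix, rank-preservation lemma or topology of matrix groups. A short additional argument shows that constant controls suffice.

We also examine two asymptotic theorems of the same paper. Neither holds as stated. We give counterexamples and prove corrected statements.

## 1. Introduction

When its depth and its number of tokens are large, a Transformer is modeled by a controlled flow of probability measures. Self-attention maps Gaussians to Gaussians [7], and affine feed-forward layers keep this property [2]. The state then reduces to a mean and a covariance, and expressivity becomes a question of control theory: which Gaussians can be reached from a given one?

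The answer is the finite-time reachability theorem of Alcalde, Ji and Zuazua [2, Theorem 3.2], which we take as the main theorem of their paper. It says that the rank of the covariance is the only obstruction. The work lies in the singular case, where the range of the covariance must turn without changing dimension.

The proof in [2] linearizes the system by a feedback involving the pseudoinverse of the covariance, and represents the solution through a transition matrix. It then diagonalizes both endpoints to obtain a congruence of positive determinant. Finally, it joins that congruence to the identity by the path-connectedness of $\mathrm{GL}^+(d,\mathbb R)$. We replace these steps by linear interpolation of Cholesky factors.

### 1.1. Our contributions

- We prove the reachability theorem at full strength (Theorem 3.2). The whole argument is Lemma 3.1 followed by formula (3.1). The controls are rational in time and are computed from the data by arithmetic and square roots.

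- We strengthen the theorem in two ways. The attention parameters can be prescribed arbitrarily (Remark 3.4). Alternatively, all controls can be taken constant (Proposition 3.5).

- We show that the asymptotic results [2, Theorems 4.1 and 4.5] cannot be proved as stated. For the first, we identify the exact missing hypothesis (Theorem 4.1). For the second, we give a $2\times2$ counterexample to the existence of a positive definite equilibrium (Proposition 4.2). We then prove existence under a stronger hypothesis, together with all the other assertions (Theorem 4.3).

### 1.2. Related work

**Covariance steering.** Controllability between positive definite covariances is well understood, even when the control enters through a restricted channel [1, 8]. In the fully actuated positive definite case, the logarithm of the optimal transport map gives a constant control [16, Remark 3]. These results assume nonsingular endpoints.

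**Interpolation of factors.** The Cholesky factorization in echelon form is known [6], although we include its proof. Interpolating Cholesky factors of positive definite matrices is also standard; see [13], and [9] for the associated Knothe–Rosenblatt coupling.

The closest construction for singular matrices is the Bures–Wasserstein geodesic [3, 14, 17], from which we take the idea of moving a factor along a segment. There, the two factors are first aligned by a polar or singular value decomposition. Our observation is that echelon factors need no alignment, even when their pivots lie in different rows. We have not seen this used before. Alignment appears below only in Proposition 3.5.

**Riccati equations.** Convergence of Riccati flows without stabilizability is classical [5, 15], and collapse onto the unstable subspace is studied in discrete time in [4]. Theorem 4.1 belongs to this theory, and we claim no novelty for its statement.

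### 1.3. Organization of the paper

Section 2 recalls the model. Section 3 proves reachability and uses nothing from the other sections except equation (2.1). Section 4 treats long-time behavior, with two proofs placed in Appendix A. Section 5 concludes.

## 2. The Gaussian Transformer

We write $S\succ0$ and $S\succeq0$ for symmetric positive definite and semidefinite matrices. The system studied in [2] is

$$
\begin{cases}
\dot\mu=(A+V+V\Sigma B)\mu+b, & \mu(0)=\mu_0\in\mathbb R^d,\\
\dot\Sigma=A\Sigma+\Sigma A^\top+V\Sigma B\Sigma+\Sigma B^\top\Sigma V^\top, & \Sigma(0)=\Sigma_0\succeq0.
\end{cases}\tag{2.1}
$$

The feed-forward parameters $A(t)\in\mathbb R^{d\times d}$, $b(t)\in\mathbb R^d$ and the attention parameters $B(t),V(t)\in\mathbb R^{d\times d}$ are continuous. The right-hand side is polynomial in the state, so solutions are unique.

The rank condition arises as follows. Given a solution, write $\Sigma_0=XX^\top$ and solve the linear equation $\dot Z=(A+V\Sigma(t)B)Z$ with $Z(0)=X$. Then $ZZ^\top$ and $\Sigma$ solve the same linear initial value problem, so they coincide. By uniqueness, $\ker Z(t)$ does not depend on $t$. Hence $\Sigma(t)\succeq0$ and its rank is constant, as in [2, Lemma 3.1].

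## 3. Finite-time reachability

The *pivot* of a nonzero column is its first nonzero entry. Let $\mathcal E_r$ be the set of real $d\times r$ matrices whose columns have positive pivots, located in strictly increasing rows $p_1<\dots<p_r$.

**Lemma 3.1 (Echelon factors).**

1. *Every matrix in $\mathcal E_r$ has rank $r$.*
2. *The set $\mathcal E_r$ is convex.*
3. *Every $\Sigma\succeq0$ of rank $r$ equals $XX^\top$ for some $X\in\mathcal E_r$.*

*Proof.* (1) Rows $p_1,\dots,p_r$ form a triangular matrix with positive diagonal.

(2) Let $X,Y\in\mathcal E_r$ have pivot rows $p_j$ and $q_j$, and let $0<s<1$. Column $j$ of $(1-s)X+sY$ has a positive pivot in row $\min(p_j,q_j)$. These minima increase strictly with $j$.

(3) This is Cholesky elimination. If $\Sigma\neq0$, let $p$ be the index of its first nonzero row. The Cauchy–Schwarz inequality $(v^\top\Sigma e_p)^2\le\Sigma_{pp}\,v^\top\Sigma v$ shows that $\Sigma_{pp}>0$, and that $\Sigma-xx^\top\succeq0$ for $x=\Sigma e_p/\sqrt{\Sigma_{pp}}$. The column $x$ has a positive pivot in row $p$, and the first $p$ rows of $\Sigma-xx^\top$ vanish. Repeat with $\Sigma-xx^\top$ until nothing is left. This gives $\Sigma=XX^\top$ with $X\in\mathcal E_k$ for some $k$, and $k=r$ by (1). ∎

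**Theorem 3.2 ([2, Theorem 3.2]).** *Let $T>0$ and $\mu_0,\hat\mu\in\mathbb R^d$, and let $\Sigma_0,\hat\Sigma\succeq0$ have the same rank $r$. There are continuous controls $A,B,V,b$ on $[0,T]$ for which the solution of (2.1) satisfies $\mu(T)=\hat\mu$ and $\Sigma(T)=\hat\Sigma$.*

*Proof.* Write $\Sigma_0=XX^\top$ and $\hat\Sigma=YY^\top$ with $X,Y\in\mathcal E_r$, and consider the segments

$$
Z(t)=X+\tfrac tT(Y-X),\qquad m(t)=\mu_0+\tfrac tT(\hat\mu-\mu_0).
$$

By Lemma 3.1, $Z(t)$ has rank $r$ on $[0,T]$. Hence the controls

$$
A=\dot Z\,(Z^\top Z)^{-1}Z^\top,\qquad b=\dot m-Am,\qquad B=V=0\tag{3.1}
$$

are continuous. (If $r=0$, read $A=0$ and $ZZ^\top=0$.) They satisfy $\dot m=Am+b$ and $\dot Z=AZ$, so

$$
\tfrac{\mathrm d}{\mathrm dt}(ZZ^\top)=A\,ZZ^\top+ZZ^\top A^\top .
$$

Thus $(m,ZZ^\top)$ is the solution of (2.1), and at time $T$ it equals $(\hat\mu,\hat\Sigma)$. ∎

**Remark 3.3 (Why rectangular factors).** Take $\Sigma_0=\operatorname{diag}(1,0)$ and $\hat\Sigma=\operatorname{diag}(0,1)$. Interpolating the covariances or their symmetric square roots passes through matrices of rank two, which the flow cannot reach. The echelon factors give $Z=(1-t/T,\ t/T)^\top$, which has rank one throughout.

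**Remark 3.4 (Prescribed attention).** Let $B$ and $V$ be any continuous functions. With $A,b$ as in (3.1), use the feed-forward parameters $A-VZZ^\top B$ and $b-Vm$. Along $(m,ZZ^\top)$ the added terms cancel the attention terms of (2.1), so the solution is unchanged.

Parameters that do not vary across layers are suggested in [2, Remark 3.3] as possibly preferable in applications. They reach the same targets. To show this, we use the principal logarithm [12, Theorem 1.31]: a real matrix with no eigenvalue in $(-\infty,0]$ has a real logarithm whose eigenvalues satisfy $|\operatorname{Im}\lambda|<\pi$.

**Proposition 3.5 (Constant controls).** *In Theorem 3.2 one can take $B=V=0$ and $A,b$ constant.*

*Proof.* Let $X,Y$ be as above, and take a singular value decomposition $X^\top Y=O_1DO_2^\top$. Replacing $X,Y$ by $XO_1,YO_2$ preserves $XX^\top$ and $YY^\top$, and gives $X^\top Y=D\succeq0$.

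Put $C=Y(X^\top X)^{-1}X^\top$. Each $v\in\mathbb R^d$ is uniquely $v=Xa+w$ with $X^\top w=0$, and then $Cv=Ya$. Define a linear map by $Mv=Ya+w-C^\top w$. Then $MX=Y$ and

$$
v^\top Mv=a^\top Da+w^\top Ya+|w|^2-(Ya)^\top w=a^\top Da+|w|^2 .
$$

Suppose that $Mv=\lambda v$ with $\lambda\le0$ and $v\ne0$. The identity forces $\lambda=0$ and $w=0$. Then $Ya=0$, so $a=0$ and $v=0$, a contradiction.

We may therefore set $A=T^{-1}\log M$, which gives $\Sigma(T)=MXX^\top M^\top=\hat\Sigma$. For the mean,

$$
\mu(T)=M\mu_0+\Big(\int_0^Te^{sA}\,\mathrm ds\Big)b .
$$

The integral has eigenvalues $\int_0^Te^{s\lambda}\,\mathrm ds$ with $\lambda\in\operatorname{spec}(A)$. These are nonzero because $|\operatorname{Im}(T\lambda)|<\pi$. So $b$ can be chosen to give $\mu(T)=\hat\mu$. ∎

## 4. Asymptotic dynamics

From now on the parameters are constant and $\Sigma_0\succ0$. We write the covariance equation of (2.1) as $\dot\Sigma=F(\Sigma)$. Table 1 compares the statements in [2] with those proved here.

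**Table 1.** Corrections to the asymptotic statements.

| Regime | Statement in [2] | Result below |
|---|---|---|
| $V=\eta I_d$, $\eta(B+B^\top)\preceq0$ | Theorem 4.1: convergence onto the unstable subspace of $A$ | Holds exactly under detectability |
| $V\prec0\prec B$ | Theorem 4.5(1): a positive definite equilibrium exists if $\Re(\operatorname{spec}(A))>0$ | False in general; true if $BA+A^\top B\succ0$ |
| $V\prec0\prec B$ | The other assertions of Theorem 4.5 | Hold as stated |

### 4.1. The case $V=\eta I_d$

Assume $\eta(B+B^\top)=-H^\top H$, so that $F(\Sigma)=A\Sigma+\Sigma A^\top-\Sigma H^\top H\Sigma$. Let $E\subset\mathbb R^d$ be the spectral subspace of $A$ for the eigenvalues with positive real part. Let the columns of $U_a$ be an orthonormal basis of $E$, and define $A_a$ by $AU_a=U_aA_a$.

According to [2, Theorem 4.1], $\Sigma(t)$ tends to a matrix with range $E$. This fails for $A=B=0$, where $E=\{0\}$ and $\Sigma(t)\equiv\Sigma_0$.

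The missing hypothesis is *detectability* of $(H,A)$: for some $L$, all eigenvalues of $A-LH$ have negative real part. By Hautus's criterion [11], this fails exactly when $Av=\lambda v$ and $Hv=0$ for some complex $v\neq0$ and some $\lambda$ with $\Re\lambda\ge0$. In particular, detectability holds if $\eta(B+B^\top)\prec0$.

**Theorem 4.1.** *If $(H,A)$ is detectable, then $\Sigma(t)\to U_aS_\infty U_a^\top$, where $S_\infty$ is the unique positive definite solution of*

$$
A_aS+SA_a^\top-S\,U_a^\top H^\top HU_a\,S=0.\tag{4.1}
$$

*Otherwise, $\Sigma(t)$ does not converge to any matrix with range contained in $E$.*

The proof is in Appendix A.1.

### 4.2. The case of definite $V$

For $V\prec0\prec B$ and $\Re(\operatorname{spec}(A))>0$, it is asserted in [2, Theorem 4.5(1)] that $F$ has a positive definite zero. The following parameters satisfy these hypotheses.

**Proposition 4.2.** *Let*

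$$
A=\begin{pmatrix}1&a\\0&1\end{pmatrix},\qquad B=I_2,\qquad V=-\begin{pmatrix}3&0\\0&1\end{pmatrix}.
$$

*If $|a|\ge2$, then $F$ has no positive definite zero.*

*Proof.* Suppose that $\Sigma=\left(\begin{smallmatrix}x&y\\y&z\end{smallmatrix}\right)\succ0$ and $F(\Sigma)=0$. Entry by entry,

$$
x+ay=3(x^2+y^2),\qquad 2y+az=4y(x+z),\qquad y^2=z(1-z).
$$

Subtract $y$ times the second equation from $z$ times the first, substitute the third, and divide by $z$. The result factors as

$$
(x+z-1)(3x+z-2)=0 .
$$

The first factor equals $\det\Sigma/z>0$. Hence $x=(2-z)/3$, and $x+z>1$ gives $z>1/2$. The third equation gives $|y|\le1/2$. The second then yields

$$
|a|=\frac{|y|}{3}\Big(8+\frac2z\Big)<2 . \qquad ∎
$$

The argument in [2] applies the Poincaré–Hopf theorem to the open positive definite cone, truncated near the origin and at large trace, and treats this set as compact. For $d\ge2$ it is not closed. Its closure contains singular matrices, where $F$ does not point strictly inward, since $v^\top F(\Sigma)v=0$ for $v\in\ker\Sigma$. Under a stronger hypothesis, the barrier $\Sigma\succeq\varepsilon B^{-1}$ excludes these matrices.

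**Theorem 4.3.** *Let $V\prec0\prec B$. Then $\Sigma(t)$ exists and is bounded on $[0,\infty)$, and the following hold.*

1. *If $BA+A^\top B\succ0$, then $F$ has a positive definite zero.*
2. *A zero $\Sigma_\infty\succ0$ with $\Sigma_\infty^{-1}V+V\Sigma_\infty^{-1}\prec0$ is locally exponentially stable.*
3. *If $A+A^\top\preceq0$, then $\Sigma(t)\to0$.*
4. *If $\Re(\operatorname{spec}(A))<0$, then $0$ is locally exponentially stable.*

The proof is in Appendix A.2.

**Remark 4.4.** In the family of Proposition 4.2, the hypothesis of item 1 reads $|a|<2$. For that family it is therefore necessary as well as sufficient.

## 5. Conclusions

Reachability for the Gaussian Transformer follows from the convexity of the set of echelon Cholesky factors. The feed-forward parameters suffice, whatever the attention parameters are, and they can be constant when attention is switched off.

The existence of positive definite equilibria is more delicate, since the spectrum of $A$ and the signs of $V$ and $B$ do not decide it. We leave open a necessary and sufficient condition on $(A,B,V)$.

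## Appendix A. Proofs of the asymptotic results

### A.1. Proof of Theorem 4.1

Define

$$
J(t)=\int_0^te^{-sA^\top}H^\top He^{-sA}\,\mathrm ds,\qquad P(t)=e^{-tA^\top}\Sigma_0^{-1}e^{-tA}+J(t)\succ0 .
$$

Then $\dot P=-A^\top P-PA+H^\top H$, so $\Sigma=P^{-1}$ for all $t\ge0$. This classical substitution is also the starting point in [2].

*An energy estimate.* Assume detectability. For $x\in\mathbb R^d$, the function $y(s)=e^{(s-t)A}x$ solves $\dot y=(A-LH)y+LHy$. Variation of constants and the Cauchy–Schwarz inequality give $c,\gamma>0$, independent of $x$ and $t$, such that

$$
|y(s)|^2\le c\Big(e^{-\gamma s}|y(0)|^2+\int_0^se^{-\gamma(s-u)}|Hy(u)|^2\,\mathrm du\Big).
$$

Evaluate this at $s=t$, and also integrate it over $[0,t]$. Adding the results gives, with $C$ independent of $x$ and $t$,

$$
|x|^2+\int_0^t|e^{-sA}x|^2\,\mathrm ds\le C\,x^\top P(t)x.\tag{A.1}
$$

In particular, $\Sigma(t)\preceq CI_d$.

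Since $e^{-sA}U_a=U_ae^{-sA_a}$ decays exponentially, $U_a^\top P(t)U_a$ and $U_a^\top J(t)U_a$ have a common limit $G$. By (A.1), $G\succ0$. It is the unique solution of the Lyapunov equation $A_a^\top G+GA_a=U_a^\top H^\top HU_a$. Hence $G^{-1}$ is the unique positive definite solution of (4.1).

*The limit.* Let $\Sigma_*$ be a limit point of $\Sigma(t)$ as $t\to\infty$. Taking $x=\Sigma(t)\xi$ in (A.1) and applying Fatou's lemma gives $\int_0^\infty|e^{-sA}\Sigma_*\xi|^2\,\mathrm ds<\infty$ for every $\xi$. Thus $\Sigma_*$ has range in $E$, and $\Sigma_*=U_aSU_a^\top$ for some symmetric $S$.

For $t\ge\tau$ we have

$$
\Sigma(t)\succeq U_a\big(U_a^\top P(t)U_a\big)^{-1}U_a^\top,\qquad \Sigma(t)\succeq\Sigma(t)J(\tau)\Sigma(t).
$$

The first inequality holds because $P^{1/2}U_a(U_a^\top PU_a)^{-1}U_a^\top P^{1/2}$ is an orthogonal projection. The second holds because $P(t)\succeq J(\tau)$.

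Pass to the limit in $t$ along the chosen sequence, and then let $\tau\to\infty$. We obtain $S\succeq G^{-1}\succ0$ and $S\succeq SGS$. The latter gives $S^{-1}\succeq G$, so $S=G^{-1}$. The bounded curve $\Sigma(t)$ has only one limit point, and so it converges.

*Necessity.* Suppose that $Av=\lambda v$, $Hv=0$, $v\neq0$ and $\Re\lambda\ge0$. For every $\xi\in\mathbb C^d$, the Cauchy–Schwarz inequality gives

$$
|\xi^*v|^2\le\big(\xi^*\Sigma(t)\xi\big)\big(v^*P(t)v\big)=\big(\xi^*\Sigma(t)\xi\big)\,e^{-2t\Re\lambda}\,v^*\Sigma_0^{-1}v .
$$

If $\Re\lambda>0$, the choice $\xi=v$ shows that $\Sigma(t)$ is unbounded. If $\Re\lambda=0$, then $v$ lies outside the complexification of $E$. So some $\xi\perp E$ has $\xi^*v\ne0$, and $\xi^*\Sigma(t)\xi$ stays bounded away from zero. ∎

### A.2. Proof of Theorem 4.3

The trace estimate and the quadratic functional below follow [2]. The projection argument is that of Hartman and Stampacchia [10].

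*Boundedness and items 3 and 4.* Put $\alpha=\lambda_{\max}(A+A^\top)$ and $\beta=\frac2d\lambda_{\min}(-V)\lambda_{\min}(B)>0$. For $\Sigma\succeq0$, the inequality $\operatorname{tr}\Sigma^2\ge(\operatorname{tr}\Sigma)^2/d$ gives

$$
\operatorname{tr}F(\Sigma)=\operatorname{tr}\big((A+A^\top)\Sigma\big)+2\operatorname{tr}(\Sigma V\Sigma B)\le\alpha\operatorname{tr}\Sigma-\beta(\operatorname{tr}\Sigma)^2.\tag{A.2}
$$

Hence $\operatorname{tr}\Sigma(t)\le\max(\operatorname{tr}\Sigma_0,\alpha/\beta)$. Since $\Sigma(t)\succeq0$, the solution is bounded and global. If $\alpha\le0$, then (A.2) gives $\operatorname{tr}\Sigma(t)\le1/(\beta t)$, which proves item 3. The linearized flow at $0$ is $\Delta\mapsto e^{tA}\Delta e^{tA^\top}$, which proves item 4.

*Item 2.* Put $P=\Sigma_\infty^{-1}$ and $M=A+V\Sigma_\infty B$. The equation $F(\Sigma_\infty)=0$ reads $PM+M^\top P=0$. The linearization on symmetric matrices is

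$$
\dot\Delta=M\Delta+\Delta M^\top+V\Delta B\Sigma_\infty+\Sigma_\infty B\Delta V .
$$

Along it,

$$
\frac12\frac{\mathrm d}{\mathrm dt}\operatorname{tr}(P\Delta P\Delta)=\operatorname{tr}\big(\Delta P\Delta(PM+M^\top P)\big)+\operatorname{tr}\big(B\Delta(PV+VP)\Delta\big).
$$

The first term vanishes, and the second is negative for $\Delta\neq0$. So the linearization is exponentially stable, and item 2 follows.

*Item 1.* The hypothesis is equivalent to $AB^{-1}+B^{-1}A^\top\succ0$. Choose $\varepsilon>0$ so small that $v^\top(A+\varepsilon V)B^{-1}v>0$ for all $v\ne0$. Choose $R>\max(\alpha/\beta,\ \varepsilon\operatorname{tr}B^{-1})$. The set

$$
\mathcal K=\{\Sigma=\Sigma^\top:\ \Sigma\succeq\varepsilon B^{-1},\ \operatorname{tr}\Sigma\le R\}
$$

is nonempty, compact and convex. We claim that each $\Sigma\in\mathcal K$ satisfies $\Sigma+hF(\Sigma)\in\mathcal K$ for all small $h>0$.

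The trace constraint is preserved by (A.2). For the other constraint, put $N=\Sigma-\varepsilon B^{-1}\succeq0$. If $Nv=0$ and $v\ne0$, then $B\Sigma v=\varepsilon v$, and so

$$
v^\top F(\Sigma)v=2v^\top A\Sigma v+2v^\top V\Sigma B\Sigma v=2\varepsilon\,v^\top(A+\varepsilon V)B^{-1}v>0 .
$$

Thus $v^\top Nv$ has a positive lower bound on the compact set of unit vectors with $v^\top F(\Sigma)v\le0$. It follows that $N+hF(\Sigma)\succeq0$ for small $h$, which proves the claim.

Let $\Pi$ be the nearest-point projection onto $\mathcal K$ in the Frobenius norm. By Brouwer's theorem, the continuous self-map $\Sigma\mapsto\Pi(\Sigma+F(\Sigma))$ of $\mathcal K$ has a fixed point $\Sigma_\infty$. The characterization of the projection gives

$$
\operatorname{tr}\big(F(\Sigma_\infty)(S-\Sigma_\infty)\big)\le0\qquad\text{for all }S\in\mathcal K .
$$

Taking $S=\Sigma_\infty+hF(\Sigma_\infty)$ shows that $F(\Sigma_\infty)=0$. Finally, $\Sigma_\infty\succeq\varepsilon B^{-1}\succ0$. ∎
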